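# Integrality Gaps of Two Integer Programming Models for Rectangular Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem RGP asks for a shortest partition of a rectangle into smaller rectangles, none of which has one of $n$ given points in its interior. De Meneses and de Souza formulated it by a segment model and by a set partitioning model, and proved that the linear programming bound of the second is never below that of the first. We determine the largest possible ratio between the two bounds up to a factor of $2+o(1)$: it lies between $(1/2-o(1))\sqrt n$ and $(1+n^{1/4})^2$. The lower estimate holds for noncorectilinear points. It persists when the segment model receives every valid inequality supported on a block of $r\times r$ grid cells, provided that $r=o(\sqrt n/\log n)$. In contrast, we prove that the set partitioning model has integrality gap at most 3. The segment model attains the same guarantee after the addition of $O(n^3)$ *hook inequalities*, a family which extends two known classes of facets.

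**Keywords:** Rectangular Partition, Integrality Gap, Polyhedral Combinatorics, Guillotine Partition.

## 1 Introduction

Let $R$ be an axis-parallel rectangle and let $P$ be a set of $n\ge1$ interior points, called *terminals*. A partition of $R$ into rectangles is *feasible* when every terminal lies on a dividing segment. Its *length* is the total length of the dividing segments. The problem RGP is to find the minimum length OPT of a feasible partition. It originates in the definition of routing channels in VLSI design [9].

De Meneses and de Souza [10] solved the RGP exactly by means of two Integer Programming models. The *segment model* has $O(n^2)$ variables and the *set partitioning model* has $O(n^4)$. Let $Z_S$ and $Z_R$ be the lower bounds on OPT given by their respective linear relaxations. Theorem 5.2 of [10] states that $Z_S\le Z_R$, sometimes strictly. It does not say how far apart the two bounds can be, nor how far either can be from OPT.

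We address both questions. Let $Z_H$ be the bound of the segment model with the hook inequalities of Section 4.3 added. Our main result, Theorem 5.1, shows that every instance satisfies
$$Z_S\le Z_H\le Z_R\le \mathrm{OPT}\le \min\{\,3Z_H,\ (1+n^{1/4})^2Z_S\,\},$$
and that some instances satisfy $Z_H\ge(1/2-o(1))\sqrt n\,Z_S$. Thus the *integrality gap*, the worst ratio of OPT to the linear programming bound, is $\Theta(\sqrt n)$ for the segment model and at most 3 for the set partitioning model. The $\sqrt n$ separation survives the addition of all the facets found in [10].

Section 2 reviews related work, and Section 3 fixes the notation and states the results we borrow. Section 4 studies the segment model, first in its original form and then with additional inequalities. Section 5 treats the set partitioning model and proves the main theorem. Section 6 lists open questions. The Appendix contains one facet proof.

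## 2 Previous Work

The RGP is $\mathcal{NP}$-hard, and most of its literature concerns approximation. Divide-and-conquer algorithms achieve the ratios $3+\sqrt3$ [6] and 4 [5]. A better ratio comes from *guillotine* partitions, which are obtained by repeatedly cutting a rectangle in two. Du, Pan and Shing [2] showed that a shortest feasible guillotine partition has length at most $2\,\mathrm{OPT}$. A simpler proof appears in [4], and Gonzalez and Zheng [7] lowered the constant to 1.75. A polynomial-time approximation scheme is also known (see the overview in [8]).

These results compare a partition with OPT. Our factor 3 compares OPT with the bound available at the root of an enumeration tree, and it is not offered as a better approximation ratio.

On the exact side, [10] gives six classes of facet defining inequalities for the segment model, called Classes I to VI. It also reports that the set partitioning bound is nearly exact on random instances. Calheiros, Lucena and de Souza [1] continued the computational study of the problem. We know of no earlier worst-case bound on the gap of either model. For minimum-weight triangulation, Yousefi and Young [11] proved that an analogous relaxation has a constant gap.

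We use three earlier ideas. Our rounding adapts to fractional solutions the argument of [4], which either extends a long horizontal segment or charges a vertical cut to segments on both of its sides. Adding up lower bounds over disjoint rectangles that contain terminals is the approach of [5, 6]. The last step of Theorem 4.1 is the classical strip argument, as in [3].

## 3 Definitions and Known Results

**Definition 3.1** *The **grid lines** are the horizontal and vertical chords of $R$ through the terminals. They divide $R$ into **cells**, arranged in rows and columns. A **grid segment** is the common side of two cells. A **grid point** is the crossing of two grid lines, and it is a **Steiner point** if it is not a terminal. A **block** is a rectangle that is a union of cells.*

The set $P$ is *noncorectilinear* if no grid line contains two terminals. Let $d_e$ be the length of the grid segment $e$, and write $dx=\sum_e d_ex_e$. Let $\mathcal P_{\mathcal R}$ be the convex hull of the incidence vectors of the feasible partitions formed by grid segments.

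**Theorem 3.1** [9] *Some optimal partition is formed by grid segments. Hence $\mathrm{OPT}=\min\{dx: x\in\mathcal P_{\mathcal R}\}$.*

The relaxation of the segment model consists of the bounds $0\le x\le1$ and the following constraints, for all perpendicular grid segments $e,e'$ meeting at a grid point $q$:
$$x_e+x_{e'}\ge1\quad\text{if $q$ is a terminal (Class I)},\tag{1}$$
$$x_e+x_{e'}\ge x_{e''}\quad\text{if $q$ is a Steiner point and $e''$ is a third segment at $q$ (Class II)}.\tag{2}$$
The minimum of $dx$ over this system is $Z_S$.

The relaxation of the set partitioning model assigns a weight $y_T\ge0$ to each block $T$ with no terminal in its interior. For every cell, the blocks containing it must have total weight 1. Put
$$x(y)_e=\frac12\sum_{T:\ e\subset\partial T}y_T .$$
The minimum of $d\,x(y)$ is $Z_R$, and $Z_R\le\mathrm{OPT}$ by Theorem 3.1. With the costs used in [10], the optimal value of this relaxation is $2Z_R+2\,\mathrm{Per}(R)$, where $\mathrm{Per}(R)$ is the perimeter of $R$.

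**Theorem 3.2** [10, Theorem 4.2; Theorem 5.2 and its proof] *The polytope $\mathcal P_{\mathcal R}$ is full-dimensional. If $y$ satisfies the set partitioning relaxation, then $x(y)$ satisfies the segment relaxation.*

## 4 The Segment Model

### 4.1 The Original Formulation

We first bound the gap from above. The *load* $\ell(C)$ of a column $C$ is the sum of $x_e$ over the horizontal grid segments in $C$. The load of a row is the corresponding sum over its vertical grid segments.

**Lemma 4.1** *Let $x$ satisfy the segment relaxation. If a grid line bounds a column or row $C$, then $x_e\ge1-\ell(C)$ for every grid segment $e$ on that line.*

**Proof:** The line contains a terminal $q_0$. Let $e_0,\dots,e_k=e$ be its consecutive segments from $q_0$ to $e$. For $i\ge1$, let $q_i$ be the common end of $e_{i-1}$ and $e_i$. Let $f_i$ be the segment of $C$ perpendicular to the line at $q_i$.

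By (1), $x_{e_0}+x_{f_0}\ge1$. For $i\ge1$ we have $x_{e_i}+x_{f_i}\ge x_{e_{i-1}}$. This is (2) if $q_i$ is a Steiner point, and it follows from (1) and $x\le1$ otherwise. Adding these inequalities gives $x_e+\sum_i x_{f_i}\ge1$. □

**Theorem 4.1** *Every instance satisfies $\mathrm{OPT}\le(1+n^{1/4})^2Z_S$.*

**Proof:** Let $x$ attain $Z_S$ and put $\delta=1/(1+n^{1/4})$. Call a column or row *light* if its load is at most $1-\delta$, and *heavy* otherwise. Draw every grid line that bounds a light column or row. By Lemma 4.1, $x\ge\delta$ along these lines, so their total length is at most $Z_S/\delta$.

Let $A$ be the total width of the heavy columns and $B$ the total height of the heavy rows. The cost $dx$ is the sum of width times load over the columns, plus height times load over the rows. Hence $A+B\le Z_S/(1-\delta)$.

A terminal not yet covered lies inside a face that is the intersection of a maximal run of heavy columns with a maximal run of heavy rows. Such faces have total area $AB$. If $AB=0$, no more segments are needed.

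Otherwise put $\gamma=\sqrt{AB/n}$, and divide each such face, of width $w$ say, into $\lceil w/\gamma\rceil$ equal vertical strips. This adds length at most $AB/\gamma$. Cover each remaining terminal by a horizontal chord of its strip, which adds at most $n\gamma$. The two steps together cost at most $2\sqrt{nAB}\le\sqrt n\,(A+B)$. Therefore
$$\mathrm{OPT}\le\Big(\frac1\delta+\frac{\sqrt n}{1-\delta}\Big)Z_S=(1+n^{1/4})^2Z_S.\qquad\square$$

### 4.2 The Limits of Local Inequalities

For a block $U$, let $E(U)$ be the set of grid segments that separate two cells of $U$.

**Definition 4.1** *Let $r\ge2$ be an integer. An inequality is **$r$-local** if its support lies in $E(U)$ for some block $U$ with at most $r$ rows and at most $r$ columns. We denote by $Z_S^r$ the minimum of $dx$ subject to all $r$-local inequalities valid for $\mathcal P_{\mathcal R}$.*

The constraints of the segment relaxation are 2-local, so $Z_S\le Z_S^r$. Each of the Classes III to VI of [10] is supported on a fixed pattern of neighbouring cells. All of them are therefore $r$-local for some absolute constant $r$.

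The next construction exploits the fact that local inequalities let $x$ decay geometrically across a bundle of closely spaced grid lines.

**Theorem 4.2** *Let $n,r\ge2$ and $\lambda=2r\lceil\log_2n\rceil$. Let $m$ be the largest integer with $m^2+4m\lambda\le n$, and suppose that $m\ge1$. There is a noncorectilinear instance with $n$ terminals such that:*

*(i) $R$ contains $m^2$ disjoint open axis-parallel unit squares, each containing a terminal;*

*(ii) $Z_S^r\le2(m+1)(1+3/n)$.*

**Proof:** Let $R=[0,m+1]^2$, and let $I_i=[i,\,i+n^{-2}]$ for $0\le i\le m$. Choose the following terminals in the interior of $R$, with pairwise distinct abscissae and pairwise distinct ordinates.

- For $1\le i,j\le m$, place one *core* terminal in $I_i\times I_j$.
- For $1\le i\le m$, place $2\lambda$ *bottom* terminals in $I_i\times I_0$. Half lie to the left, and half to the right, of all core terminals with abscissa in $I_i$.
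- For $1\le j\le m$, place $2\lambda$ *left* terminals in $I_0\times I_j$. Half lie below, and half above, all core terminals with ordinate in $I_j$.
- Add bottom terminals in $I_1\times I_0$ until there are $n$ terminals in all.

The unit squares centred at the points $(i,j)$, $1\le i,j\le m$, give (i).

*A fractional solution.* Draw the horizontal grid line through the highest bottom terminal. Through every other bottom terminal, draw the vertical segment joining this line to the bottom of $R$. This is a rectangular partition. Build the symmetric partition for the left terminals, and let $\Pi_0$ be the overlay of the two. An overlay of rectangular partitions is a rectangular partition, since its pieces are intersections of rectangles. The partition $\Pi_0$ covers every terminal outside the core.

Number the vertical grid lines and sides of $R$ consecutively, and do the same for the horizontal ones. In these coordinates, let $D(e)$ be the $L_\infty$ distance from the midpoint of $e$ to the nearest core terminal. Define
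$$\varphi_e=\min\{1,\,2^{1-D(e)/r}\},\qquad x_e=\begin{cases}1&\text{if } e\in\Pi_0,\\ \varphi_e&\text{otherwise.}\end{cases}$$

*Feasibility.* Let $U$ be a block with at most $r$ rows and columns, and with $E(U)\neq\emptyset$. It suffices to find a point of $\mathcal P_{\mathcal R}$ that agrees with $x$ on $E(U)$.

**Case 1:** $U$ contains a core terminal. Then $D(e)\le r$, and so $x_e=1$, for all $e\in E(U)$. The partition into single cells gives the required point.

**Case 2:** $U$ contains no core terminal. Let $\mu\le1$ be the maximum of $\varphi$ on $E(U)$. Since $D$ varies by at most $r$ on $E(U)$, we have $\mu/2\le\varphi_e\le\mu$ there. Start from the partition into single cells and choose one of three operations at random.

- With probability $1-\mu$, delete all of $E(U)$.
- With probability $\mu/2$, delete each vertical $e\in E(U)$ independently with probability $2(1-\varphi_e/\mu)$.
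- With probability $\mu/2$, do the same for the horizontal segments of $E(U)$.

Every outcome is a rectangular partition that covers the core terminals. A segment $e\in E(U)$ is deleted with probability $1-\mu+\mu(1-\varphi_e/\mu)=1-\varphi_e$. Overlaying the outcome with $\Pi_0$ gives a random feasible partition, whose expected incidence vector agrees with $x$ on $E(U)$.

*Cost.* Call a grid segment *short* if its projection on the axis parallel to it lies in a single $I_i$, and *long* otherwise. Each core terminal has $\lambda$ grid lines on each of its four sides within its own intervals $I_i$ and $I_j$. Hence a long segment has $D(e)\ge\lambda$, and so $\varphi_e\le2/n^2$.

There are $2n$ grid lines, each of length $m+1$. The short segments on any one of them have total length at most $(m+1)/n^2$. Apart from two full lines, $\Pi_0$ uses only short segments. Therefore
$$dx\le2(m+1)+2n(m+1)\Big(\frac1{n^2}+\frac2{n^2}\Big)=2(m+1)\Big(1+\frac3n\Big).\qquad\square$$

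### 4.3 Hook Inequalities: a Polyhedral Study

We now introduce inequalities whose support may stretch across the whole grid.

An abscissa or ordinate is *generic* if it is not that of a grid line or of a side of $R$. For a generic ordinate $v$ and an interval $J$, let $V(v,J)$ be the sum of $x_e$ over the vertical grid segments that meet $J\times\{v\}$. For a generic abscissa $u$, let $H(u,J)$ be the sum of $x_e$ over the horizontal grid segments that meet $\{u\}\times J$. We write $[a,u]$ for the closed interval between $a$ and $u$, whichever is larger.

**Definition 4.2** *Let $p=(a,b)$ be a terminal and let $(u,v)\in R$ have generic coordinates. The associated **hook inequality** is*
$$V(v,[a,u])+H(u,[b,v])\ge1.\tag{3}$$
*We denote by $Z_H$ the value of the segment relaxation with all hook inequalities added.*

Inequality (3) depends only on $p$ and on the cell containing $(u,v)$. There are thus at most $n(n+1)^2$ hook inequalities. With prefix sums along rows and columns, all of them can be checked in $O(n^3)$ arithmetic operations.

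**Proposition 4.1** *Hook inequalities are valid for $\mathcal P_{\mathcal R}$.*

**Proof:** By symmetry, assume $u>a$ and $v>b$. In a feasible partition, the rectangle containing $(u,v)$ does not have $p$ in its interior. So its left side has abscissa in $[a,u]$, or its bottom side has ordinate in $[b,v]$. That side contributes 1 to (3). □

To describe the facets, number the lines consecutively and reflect if necessary, so that $p=(0,0)$ and the cell is $[s,s+1]\times[t,t+1]$ with $s,t\ge0$. For $s=t=0$ we recover Class I. If exactly one of $s,t$ is zero, (3) is the sum formed in the proof of Lemma 4.1, so it follows from the original constraints. The next theorem, proved in the Appendix, covers all remaining hooks. Class IV and Theorem 4.8 of [10] correspond to $s=t=1$.

**Theorem 4.3** *Let $s,t\ge1$. The hook inequality defines a facet of $\mathcal P_{\mathcal R}$ if and only if:*

*(i) $p$ is the only terminal in $[0,s]\times[0,t]$; and*

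*(ii) each of $[0,s]\times\{t+1\}$ and $\{s+1\}\times[0,t]$ contains at most one terminal.*

Condition (ii) always holds for noncorectilinear points.

### 4.4 Rounding to a Guillotine Partition

Put $\psi(k)=\max\{0,\,3k-1\}$. The following lemma will pay for all vertical cuts.

**Lemma 4.2** *If $k\ge2/3$, $\ 0\le k_1,k_2\le k-1/3$ and $k_1+k_2\le k$, then $1+\psi(k_1)+\psi(k_2)\le\psi(k)$.*

**Proof:** The left-hand side equals $\max\{1,\ 3k_1,\ 3k_2,\ 3(k_1+k_2)-1\}$. Each of these four numbers is at most $3k-1$. □

**Theorem 4.4** *If $x\ge0$ satisfies all hook inequalities, then there is a feasible guillotine partition of length at most $3\,dx$.*

**Proof:** For a block $Q=[a_0,a_1]\times[b_0,b_1]$, let $h(Q)$ be the sum of $d_ex_e$ over the horizontal segments of $E(Q)$. For a generic $v\in(b_0,b_1)$, let $k_Q(v)=V(v,(a_0,a_1))$. Define the potential
$$\Phi(Q)=3h(Q)+\int_{b_0}^{b_1}\psi(k_Q(v))\,dv .$$
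Since $\psi(k)\le3k$ for $k\ge0$, we have $\Phi(R)\le3\,dx$.

We prove, by induction on the number of cells, that every block $Q$ has a guillotine partition of length at most $\Phi(Q)$ in which no piece has an interior terminal. This is clear if $Q$ has no interior terminal. Otherwise we make at most three guillotine cuts, and possibly set aside one piece $T$ with no interior terminal. The remaining pieces $Q_i$ will be smaller blocks, so it suffices to verify that
$$\text{length of the cuts}+\sum_i\Phi(Q_i)\le\Phi(Q).\tag{4}$$
Write $w=a_1-a_0$.

**Case 1:** $k_Q(v)<2/3$ for some generic $v$.

Let $c_1$ be the least ordinate above $v$ of a terminal interior to $Q$, or $b_1$ if there is none. Define $c_0$ in the same way below $v$, with $b_0$ in place of $b_1$. The block $T=[a_0,a_1]\times[c_0,c_1]$ has no interior terminal. Cut $Q$ at the ordinates $c_0$ and $c_1$, omitting any cut on its boundary, and set $T$ aside.

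Suppose that $c_1<b_1$, and let $(a,c_1)$ be a terminal interior to $Q$. For every generic $u\in(a_0,a_1)$, inequality (3) gives
$$H(u,[v,c_1])\ge1-V(v,[a,u])\ge1-k_Q(v)>1/3 .$$
Integrating over $u$ shows that the horizontal grid segments in $[a_0,a_1]\times(v,c_1]$ contribute at least $w$ to $3h(Q)$. They belong to no $E(Q_i)$, so they pay for the cut at $c_1$.

If $c_0>b_0$, the horizontal segments in $[a_0,a_1]\times[c_0,v)$ pay for the cut at $c_0$ in the same way. The two sets of segments are disjoint. The integrand is unchanged on the remaining rows and is nonnegative on the rows of $T$. Hence (4) holds.

From now on, assume that $k_Q(v)\ge2/3$ for all generic $v$. Let $\sigma(v)$ be the least abscissa $\xi$ with $V(v,(a_0,\xi])\ge1/3$. Let $\tau(v)$ be the greatest abscissa $\xi$ with $V(v,[\xi,a_1))\ge1/3$. Both are abscissae of grid lines strictly between $a_0$ and $a_1$. Put
$$\sigma=\max_v\sigma(v),\qquad\tau=\min_v\tau(v).$$

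**Case 2:** $\sigma\le\tau$.

Cut $Q$ at the abscissa $\sigma$ into $Q_1$ and $Q_2$. For every generic $v$, both $V(v,(a_0,\sigma])$ and $V(v,[\sigma,a_1))$ are at least $1/3$. Thus $k_{Q_1}(v)$ and $k_{Q_2}(v)$ are each at most $k_Q(v)-1/3$, and their sum is at most $k_Q(v)$. By Lemma 4.2,
$$1+\psi(k_{Q_1}(v))+\psi(k_{Q_2}(v))\le\psi(k_Q(v)).$$
Integrating over $v$ and using $h(Q)=h(Q_1)+h(Q_2)$ gives (4).

**Case 3:** $\sigma>\tau$.

Here $(\sigma-a_0)+(a_1-\tau)>w$. After a left-right reflection if necessary, $\sigma-a_0\ge w/2$. Choose $v$ with $\sigma(v)=\sigma$, so that $V(v,(a_0,\sigma))<1/3$.

Define $c_0$ and $c_1$ as in Case 1, but using only the terminals in $(a_0,\sigma)\times(b_0,b_1)$. The block $T=[a_0,\sigma]\times[c_0,c_1]$ has no interior terminal. Cut $Q$ at the ordinates $c_0$ and $c_1$, again omitting any cut on its boundary. Then cut the middle piece at the abscissa $\sigma$ and set $T$ aside. What remains is $Q'=[\sigma,a_1]\times[c_0,c_1]$, together with at most one block above and one below.

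Suppose that $c_1<b_1$, and take a terminal $(a,c_1)$ with $a_0<a<\sigma$. For every generic $u\in(a_0,\sigma)$, inequality (3) gives
$$H(u,[v,c_1])\ge1-V(v,(a_0,\sigma))>2/3 .$$
So the horizontal grid segments in $[a_0,\sigma]\times(v,c_1]$ contribute at least $3\cdot\frac23\cdot\frac w2=w$ to $3h(Q)$. They belong to no $E(Q_i)$, and they pay for the cut at $c_1$. If $c_0>b_0$, the disjoint set of horizontal segments in $[a_0,\sigma]\times[c_0,v)$ pays for the cut at $c_0$.

It remains to pay for the vertical cut. By the maximality of $\sigma$, every generic $v'\in(c_0,c_1)$ satisfies $V(v',(a_0,\sigma])\ge1/3$. Hence $k_{Q'}(v')\le k_Q(v')-1/3$. Lemma 4.2 with $k_1=0$ gives
$$1+\psi(k_{Q'}(v'))\le\psi(k_Q(v')).$$
Integrating over $(c_0,c_1)$ pays for this cut. The integrand is unchanged on all other rows, so (4) holds. □

## 5 The Set Partitioning Model and the Comparison of the Bounds

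The set partitioning relaxation already implies every hook inequality.

**Proposition 5.1** *If $y$ satisfies the set partitioning relaxation, then $x(y)$ satisfies (3).*

**Proof:** Write $x=x(y)$, and let the grid segment $e$ separate the cells $C$ and $C'$. Let $\omega$ be the total weight of the blocks containing both cells. The blocks containing $C$ but not $C'$ have weight $1-\omega$, and so do those containing $C'$ but not $C$. Together these are exactly the blocks with $e$ on their boundary. Hence each of the two families has weight $x_e$.

By symmetry, assume $u>a$ and $v>b$. The blocks containing $(u,v)$ have total weight 1. As in Proposition 4.1, each has its left side at an abscissa in $[a,u]$ or its bottom side at an ordinate in $[b,v]$.

For a block of the first kind, there is a segment $e$ counted in $V(v,[a,u])$ such that the block contains the cell to the right of $e$ but not the cell to its left. These blocks therefore have total weight at most $V(v,[a,u])$. Likewise, the blocks of the second kind have total weight at most $H(u,[b,v])$. □

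**Theorem 5.1 (Main Theorem)**

*(a) Every instance satisfies $Z_S\le Z_H\le Z_R\le\mathrm{OPT}\le3Z_H$. In particular, $\mathrm{OPT}\le3Z_R$.*

*(b) Every instance with $n$ terminals satisfies $Z_R\le\mathrm{OPT}\le(1+n^{1/4})^2Z_S$.*

*(c) Let $r=r(n)\ge2$ be an integer with $r=o(\sqrt n/\log n)$. For all large $n$ there is a noncorectilinear instance with $n$ terminals such that*
$$Z_R\ \ge\ Z_H\ \ge\ \Big(\frac12-o(1)\Big)\sqrt n\;Z_S^r\ \ge\ \Big(\frac12-o(1)\Big)\sqrt n\;Z_S .$$
*Under the weaker assumption $r=o(n/\log n)$, there are noncorectilinear instances on which $Z_H/Z_S^r\to\infty$.*

**Proof:** In (a), $Z_S\le Z_H$ holds by definition. Theorem 3.2 and Proposition 5.1 give $Z_H\le Z_R$. We saw in Section 3 that $Z_R\le\mathrm{OPT}$, and Theorem 4.4 gives $\mathrm{OPT}\le3Z_H$. Part (b) now follows from Theorem 4.1.

For (c), take the instance of Theorem 4.2 and let $x$ attain $Z_H$. Let $J\times J'$ be one of its $m^2$ open unit squares. Applying (3) to a terminal in this square gives $V(v,J)+H(u,J')\ge1$ for all generic $(u,v)\in J\times J'$. Integration over the square yields
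$$\int_{J'}V(v,J)\,dv+\int_JH(u,J')\,du\ge1 .$$
The left-hand side is the part of $dx$ lying inside the square. The squares are disjoint, so $Z_H\ge m^2$ and
$$\frac{Z_H}{Z_S^r}\ge\frac{m^2}{2(m+1)(1+3/n)} .$$
If $r=o(\sqrt n/\log n)$, then $\lambda=o(\sqrt n)$ and $m=(1-o(1))\sqrt n$. If $r=o(n/\log n)$, then $\lambda=o(n)$ and $m\to\infty$. □

## 6 Conclusions and Open Questions

The advantage of the set partitioning bound established in [10] is a factor of order $\sqrt n$ in the worst case, and that bound is always at least one third of the optimum. No family of inequalities supported on blocks of $o(n/\log n)$ rows and columns gives the segment model a bounded gap. The hook inequalities do, while keeping the number of variables at $O(n^2)$.

We do not claim that the constant 3 is best possible. The gaps of the set partitioning model observed in [10] are at most about one percent, and its exact worst-case gap remains to be found. The same holds for the leading constant in the worst ratio $Z_R/Z_S$, which lies between $1/2$ and 1. We have not tested the hook inequalities computationally, and it would be useful to measure their effect in a Branch-and-Cut algorithm.

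## Appendix

**Proof of Theorem 4.3:** The support of the inequality consists of the segments $\alpha_i=\{i\}\times[t,t+1]$ for $0\le i\le s$ and $\beta_j=[s,s+1]\times\{j\}$ for $0\le j\le t$. Let $F$ be the face it defines. Since $\mathcal P_{\mathcal R}$ is full-dimensional, $F$ is a facet exactly when it lies in only one hyperplane.

*Necessity.* Suppose that (i) fails. The hook given by another terminal of $[0,s]\times[0,t]$ and the same cell has a strictly smaller support. Then $x_e=0$ on $F$ for each omitted segment $e$, so $F$ is not a facet.

Suppose that (ii) fails, say with terminals $(i,t+1)$ and $(i',t+1)$, where $0\le i<i'\le s$. Let $e=[i,i+1]\times\{t+1\}$. If a feasible partition omits $e$, the rectangle containing $e$ has $\alpha_i$ on its left side and some $\alpha_k$, with $i<k\le i'$, on its right side. Such a partition is not on $F$. Hence $x_e=1$ on $F$, and $F$ is not a facet.

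*Sufficiency.* Assume (i) and (ii), and suppose that $\pi x=\pi_0$ on $F$. For $0\le i\le s$, let $\Gamma_i$ be the partition formed by
$$A_i=[-1,i]\times[t,t+1],\qquad B_i=[i,s+1]\times[-1,t+1],$$
and all other cells taken singly. It is feasible by (i). The only support segment it uses is $\alpha_i$, so it lies on $F$. Exchanging the axes gives partitions $\Gamma'_j$ on $F$ whose only support segment is $\beta_j$.

Let $L=A_s\cup B_s$. The support is exactly the set of segments separating two cells of $L$. We show that $\pi_e=0$ for every other grid segment $e$. Each modification below keeps the partition on $F$.

**Case 1:** $e$ separates two cells outside $L$, or $e=\{-1\}\times[t,t+1]$. Deleting $e$ from $\Gamma_s$ leaves a feasible partition. Hence $\pi_e=0$.

**Case 2:** $e=e_k=[k,k+1]\times\{t\}$, with $-1\le k\le s-1$. In $\Gamma_i$, extend $A_i$ downwards by one row. The result is feasible by (i), because $t\ge1$. The deleted segments are $e_{-1},\dots,e_{i-1}$ and segments from Case 1. So $\sum_{k<i}\pi_{e_k}=0$ for $0\le i\le s$, and every $\pi_{e_k}$ vanishes.

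**Case 3:** $e=f_k=[k,k+1]\times\{t+1\}$, with $-1\le k\le s$. This case arises only if line $t+1$ is not a side of $R$. By (ii), there is $q\in\{0,\dots,s\}$ such that $(q,t+1)$ is the only possible terminal on $[0,s]\times\{t+1\}$.

For $i\le q$, we may extend $A_i$ upwards by one row in $\Gamma_i$. Together with Case 1, this gives $\sum_{k<i}\pi_{f_k}=0$. For $i\ge q$, we may extend $B_i$ upwards by one row, which gives $\sum_{k\ge i}\pi_{f_k}=0$. Hence every $\pi_{f_k}$ vanishes.

The remaining segments on the boundary of $L$ are handled by exchanging the axes. Finally, the partitions $\Gamma_i$ and $\Gamma'_j$ give $\pi_{\alpha_i}=\pi_{\beta_j}=\pi_0$ for all $i$ and $j$. Thus $\pi x=\pi_0$ is a multiple of the hook equation, and $F$ is a facet. □

## References

[1] F. C. Calheiros, A. Lucena, and C. C. de Souza. Optimal Rectangular Partitions. *Networks*, 41(1):51–67, 2003.

[2] D. Z. Du, L. Q. Pan, and M. T. Shing. Minimum Edge Length Guillotine Rectangular Partition. Technical report, Mathematical Sciences Research Institute, Berkeley, 1986.

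[3] L. Few. The Shortest Path and the Shortest Road through $n$ Points. *Mathematika*, 2:141–144, 1955.

[4] T. F. Gonzalez, M. Razzazi, M. T. Shing, and S. Q. Zheng. On Optimal Guillotine Partitions Approximating Optimal $d$-Box Partitions. *Computational Geometry*, 4:1–11, 1994.

[5] T. F. Gonzalez, M. Razzazi, and S. Q. Zheng. An Efficient Divide-and-Conquer Approximation Algorithm for Partitioning into $d$-Boxes. *International Journal of Computational Geometry and Applications*, 3(4), 1993.

[6] T. F. Gonzalez and S. Q. Zheng. Bounds for Partitioning Rectilinear Polygons. *Proc. ACM Symposium on Computational Geometry*, pages 281–287, 1985.

[7] T. F. Gonzalez and S. Q. Zheng. Improved Bounds for Rectangular and Guillotine Partitions. *Journal of Symbolic Computation*, 7:591–610, 1989.

[8] H. Kim, J. Lee, and H.-K. Ahn. Rectangular Partitions of a Rectilinear Polygon. arXiv:2111.01970, 2021.

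[9] A. Lingas, R. Y. Pinter, R. L. Rivest, and A. Shamir. Minimum Edge Length Partitioning of Rectilinear Polygons. *Proc. 20th Allerton Conference on Communication, Control, and Computing*, pages 53–63, 1982.

[10] C. N. de Meneses and C. C. de Souza. Exact Solutions of Rectangular Partitions via Integer Programming. Technical Report IC-98-35, Universidade Estadual de Campinas, 1998. Journal version: *International Journal of Computational Geometry and Applications*, 10(5):477–522, 2000. Theorem numbers refer to the report.

[11] A. Yousefi and N. E. Young. On a Linear Program for Minimum-Weight Triangulation. *SIAM Journal on Computing*, 43(1):25–51, 2014.
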